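# Equality in the Banach space semantics of discrete linear probabilistic programs is $\Pi^1_1$-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahlqvist and Kozen interpret higher-order probabilistic programs as positive operators between ordered Banach spaces. We determine how far this semantics is from being complete, for the linear λ-calculus with discrete ground types, function types and effective built-in operations of order at most two. Observational equivalence is $\Pi^0_2$. Up to order two it coincides with equality of denotations, and every program is σ-order continuous. At one type of order three, equality of denotations is $\Pi^1_1$-hard, even for observationally equivalent programs, and σ-order continuity is $\Pi^1_1$-hard too. Hence no countable extension of the language with arithmetical observations makes the semantics fully abstract. Both problems remain $\Pi^1_1$ at all orders, although they quantify over iterated duals of $\ell_\infty$.

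## I. Introduction

Kozen's semantics [1] reads a first-order probabilistic program as a positive operator on measures. Dahlqvist and Kozen [2], [3] extended it to higher types, using the monoidal closed category $\mathbf{RoBan}$ of regular ordered Banach spaces. A function type denotes the space of *all* regular operators, so classical functional analysis applies directly.

Their semantics is sound, and one would like more. Are indistinguishable programs equal in the model? If not, can a primitive be added to make this true, as parallel-or does for Scott's model [4]? Is every program σ-order continuous? The last question is left open in [2, §IV-D].

We answer these questions, and measure the obstruction exactly, for the *discrete functional fragment*. This is the linear λ-calculus over finite types and integers, with effective built-in operations of order at most two (§III). There are three results.

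- **Up to order two** the semantics is fully abstract and all programs are σ-order continuous (Theorem 3). Observational equivalence is $\Pi^0_2$ at every order (Theorem 2).
- **At order three** equality of denotations and σ-order continuity are both $\Pi^1_1$-hard (Theorem 4). The examples are pairs of observationally equivalent programs without loops, conditionals, sampling or conditioning. No countable extension with arithmetical observations can restore full abstraction (Corollary 5).
- **At all higher orders** both problems are still $\Pi^1_1$ (Theorem 10).

The lower bound passes to any language that contains the fragment with the same interpretation. The upper bound is not apparent from the definitions. An inequality between programs is witnessed by elements of spaces such as $\ell_\infty^{*},\ell_\infty^{**},\dots$, and we must replace these by a single real number.

*Related works:* Arens [5] showed that the two extensions of a bilinear form to biduals can differ, and Grothendieck's double limit criterion [6] describes when they do. A single failure of full abstraction follows quickly from this, and we claim no novelty for that phenomenon. Reductions from well-founded trees are also familiar in Banach space theory: weak compactness of operators is complete coanalytic (see [7]). The descriptive complexity of order convergence in separable Banach lattices is studied in [8]. We know of no earlier determination of the complexity of program equality in $\mathbf{RoBan}$.

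Our description of observational equivalence by matrices is an elementary linear counterpart of full abstraction for probabilistic coherence spaces [9]. These spaces embed in the later model of perfect Banach lattices [10], which is a different category from the one studied here. The level $\Pi^0_2$ already appears for almost-sure termination [11].

Our upper bound uses two older ideas. One is Friedman's logical relation between a small model and a full type hierarchy [12]. The other is the compactness argument behind linear Hahn–Banach extension operators [13], [14]. What we add is an arithmetical condition on a countable model that makes such extensions available at all types at once.

Proofs are collected in the Appendix.

## II. Background

### A. Ordered Banach spaces

A *regular ordered Banach space* is a Banach space with a closed positive cone such that $\|x\|=\inf\{\|y\|:-y\le x\le y\}$. A *regular operator* is a difference of positive operators. For regular $U,V$, the regular operators form a regular ordered Banach space $[U,V]$, and all of them are bounded [2, §II-B]. The norm of a positive operator is its supremum on the positive unit ball.

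An additive map $U^+\to V^+$ is monotone, hence positively homogeneous because $V^+$ is closed. It therefore extends uniquely to a positive operator.

We write $y_n\downarrow0$ for a decreasing sequence with infimum $0$. A positive operator $v$ is *σ-order continuous* if $y_n\downarrow0$ implies $vy_n\downarrow0$.

### B. Trees and the analytical hierarchy

A set of integers is $\Sigma^1_1$ if it is defined by existential quantifiers over reals followed by an arithmetical condition. It is $\Pi^1_1$ if its complement is $\Sigma^1_1$. Hardness refers to computable many-one reductions. No $\Pi^1_1$-hard set is $\Sigma^1_1$.

We identify finite sequences of integers with integers by a primitive recursive bijection, and write $s\sqsubseteq t$ when $s$ is a prefix of $t$. A *tree* is a prefix-closed set of sequences. By Kleene's normal form theorem [15, Ch. 16], there is a uniformly primitive recursive family of trees $(T^i)_{i\in\mathbb N}$ for which
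$$\mathrm{WF}=\{i: T^i\text{ has no infinite branch}\}$$
is $\Pi^1_1$-complete.

## III. A discrete higher-order language

### A. Types

*1) Types and their denotations.* The grammar is
$$G::=m\mid\mathtt{int}^n,\qquad A::=G\mid A\to A.$$
A ground type $G$ has a set of values $|G|$, namely $\{1,\dots,m\}$ or $\mathbb N^n$. We write $\mathtt{unit}$ for the type $1$. Every type has the form
$$A=A_1\to\dots\to A_k\to G,$$
and we use this notation throughout. Its *order* is $0$ if $k=0$, and otherwise one more than the largest order of an $A_j$.

As in [2], $[\![G]\!]=\ell_1(|G|)$ and $[\![A\to B]\!]=\big[[\![A]\!],[\![B]\!]\big]$. Let $P_A$ be the positive cone of $[\![A]\!]$.

**Proposition 1.**

1. *$P_A$ consists of the maps $v:\prod_jP_{A_j}\to P_G$ that are additive in each argument, ordered pointwise. The norm of $v$ is the least $q\geq 0$ with $\|v(\vec y)\|\le q\prod_j\|y_j\|$ for all $\vec y$.*
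2. *A decreasing sequence in $P_A$ converges pointwise to an element of $P_A$, which is its infimum.*

*2) Matrices.* Put $|A|=|A_1|\times\dots\times|A_k|\times|G|$. For $a=(a_1,\dots,a_k,b)\in|A|$, define the *entry* $v_a$ of $v\in[\![A]\!]$ and the *point mass* $\delta_a\in P_A$ by induction on $A$:
$$v_a=v(\delta_{a_1},\dots,\delta_{a_k})(b),\qquad \delta_a(\vec y)=\Big(\prod_j(y_j)_{a_j}\Big)\delta_b .$$
At ground types these are the usual coordinates and Dirac measures.

### B. Syntax

*1) Expressions.* Terms are built from typed variables and built-in operations by abstraction and application, each variable being used exactly once. A *program* is a closed term. It has its usual denotation $[\![e]\!]\in P_A$. A program of type $A\to B$ is called σ-order continuous if it denotes a σ-order continuous operator $[\![A]\!]\to[\![B]\!]$.

*2) Built-in operations.* We fix any computable list of typed built-ins $c$, of order at most two and with positive denotations, subject to two conditions. First, each is given by its matrix: for positive arguments,
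$$[\![c]\!](\vec y)(b)=\sum_{a_1,\dots,a_k}[\![c]\!]_{(a_1,\dots,a_k,b)}\prod_j(y_j)_{a_j}.\tag{1}$$
Second, the entries $[\![c]\!]_a$ are lower semicomputable, uniformly in $c$ and $a$.

Equation (1) is automatic at order at most one. So we may include computable functions, fair coins, and all first-order while programs built from these. An example of order two is the operation $\mathtt{int}^2\to(\mathtt{int}\to\mathtt{int}\to G)\to G$ that unpacks a pair.

We assume that the list contains the following:

- the values $b:G$, denoting $\delta_b$;
- the tests $G\to\mathtt{unit}$, denoting $\nu\mapsto\nu(b)$;
- sequencing $\mathtt{unit}\to G\to G$, denoting scalar multiplication;
- the total primitive recursive function
$$\mathtt{node}(i,s,t)=\begin{cases}s+1&\text{if }s\sqsubseteq t\text{ and }t\in T^i,\\0&\text{otherwise.}\end{cases}$$

*3) Combinators.* Let $\mathsf Bfgx=f(gx)$, $\mathsf Cfxy=fyx$ and $\mathsf Ix=x$, at all types. We call these combinators and the built-ins *constants*. Bracket abstraction effectively turns any program into one that is built from constants by application alone and has the same denotation. We use this form whenever it is convenient.

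*4) An example.* Put $K=\mathtt{int}\to\mathtt{unit}$ and $D=K\to\mathtt{unit}$, so that $[\![K]\!]=\ell_\infty$ and $[\![D]\!]=\ell_\infty^*$. For each numeral $i$ consider

```
L_i = fn k. fn f. fn g. f(fn s. g(fn t. k(node(i,s,t))))
R_i = fn k. fn f. fn g. g(fn t. f(fn s. k(node(i,s,t))))
```

Both have the order-three type $K\to D\to D\to\mathtt{unit}$, and both are typable by the rules of [2]. Each obtains $s$ from $f$ and $t$ from $g$, then passes one number to $k$. They differ only in which source they consult first.

## IV. The complexity of the semantics

### A. Observational equivalence

Programs $e,e':A$ are *observationally equivalent*, written $e\approx e'$, if $Ce$ and $Ce'$ denote the same measure for every program $C:A\to G$ with $G$ ground.

This notion is unchanged if observers are given much more power. An *extended context* may use any regular ordered Banach spaces as further base types, and any positive multilinear maps between base types as further constants. This covers real numbers, Bayesian types, and the positive operators arising from first-order sampling and conditioning.

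**Theorem 2.** *For programs $e,e':A$ of the language of §III, the following are equivalent:*

1. *$e\approx e'$;*
2. *$[\![e]\!]_a=[\![e']\!]_a$ for all $a\in|A|$;*
3. *$[\![Ce]\!]=[\![Ce']\!]$ for every extended context $C$ from $A$ to a base type.*

*The relation $\approx$ is $\Pi^0_2$.*

**Theorem 3.** *Let $A$ have order at most two. Programs $e,e':A$ satisfy $[\![e]\!]=[\![e']\!]$ if and only if $e\approx e'$. If $A$ is a function type, every program of type $A$ is σ-order continuous.*

### B. The lower bound

**Theorem 4.** *For every $i$, we have $L_i\approx R_i$, and $R_i$ is σ-order continuous. Moreover, the following are equivalent:*

1. *$i\in\mathrm{WF}$;*
2. *$[\![L_i]\!]=[\![R_i]\!]$;*
3. *$\|[\![L_i]\!]-[\![R_i]\!]\|<1$;*
4. *$L_i$ is σ-order continuous.*

*Thus equality of denotations and σ-order continuity are $\Pi^1_1$-hard at a single type of order three.*

The idea is that positive elements of $[\![D]\!]$ are finitely additive measures. Such a measure can put all its mass at the far end of an infinite branch. The two programs treat this mass differently, so the model detects whether a branch exists.

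**Corollary 5.**

1. *Extend the language in any way, with countably many contexts, so that "context number $n$ distinguishes $L_i$ from $R_i$" is an arithmetical relation of $(n,i)$. Then the resulting equivalence disagrees with equality in $\mathbf{RoBan}$ on infinitely many pairs $(L_i,R_i)$.*
2. *A proof system that is sound for $\mathbf{RoBan}$ and has a $\Sigma^1_1$ set of theorems misses infinitely many true equations $L_i=R_i$.*
3. *No $\Sigma^1_1$ condition on programs, and in particular no decidable type discipline, selects exactly the σ-order continuous ones.*

The second item applies to every sound system with effective finitary rules, even if all true sentences of arithmetic are added as axioms.

### C. The upper bound

We show that every inequality has a countable certificate whose correctness is arithmetical. Passing from $\mathbf{RoBan}$ to a countable substructure is routine. The difficulty is the converse: the functionals of an abstract countable structure must be extended to the full spaces, consistently with all programs. A bounded multilinear map need not extend from subspaces, so a further condition is needed. This is (H4) below.

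*1) Frames.* Suppose that we are given, for each type $A$, a countable set $H_A$ with an operation $+$ and a function $\|\cdot\|:H_A\to[0,\infty)$. Suppose also that we are given application maps $H_{A\to B}\times H_A\to H_B$, and an element $c^H\in H_A$ for each constant $c:A$.

Let $E_A$ be the set of *all* maps $u:\prod_jH_{A_j}\to P_G$ that are additive in each argument and satisfy $\|u(\vec x)\|\le q\prod_j\|x_j\|$ for some $q\ge0$. The least such $q$ is $\|u\|$, and sums are pointwise. In particular $E_G=P_G$. For $h\in H_A$ write $\bar h(\vec x)=hx_1\cdots x_k$.

A *system over $H_A$* has finitely many unknowns $u_l$. It consists of a rational bound $\|u_l\|\le q_l$, with $q_l\geq0$, for each unknown, and finitely many equations of the forms
$$u_l+u_m=u_p,\qquad u_l=h\quad(h\in H_A).$$
In $E_A$ the last equation is read as $u_l=\bar h$.

We call $H$ a *frame* if the following hold.

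- **(H1)** $H_G$ is a subset of $P_G$ containing the point masses, with the sum and norm of $P_G$.
- **(H2)** $h\mapsto\bar h$ is an injective, additive, norm-preserving map $H_A\to E_A$.
- **(H3)** The combinators satisfy their defining equations. Each built-in $c^H$ satisfies (1), with the coefficients $[\![c]\!]_a$.
- **(H4)** Every system over $H_A$ that has a solution in $E_A$ has one in $H_A$.

In (H3) the arguments of a built-in have order at most one, so their entries are defined by applying them to ground point masses. Every program $e$ has a value $e^H$, computed from its combinator form.

**Proposition 6.** *Frames can be coded by reals so that being the code of a frame is an arithmetical property.*

**Proposition 7.** *Every countable subset of $\bigcup_AP_A$ lies in a frame with $H_A\subseteq P_A$ whose operations, norms and constants are those of $\mathbf{RoBan}$.*

*2) Transfer.* Given any frame, define relations ${\sim}\subseteq H_A\times P_A$ as follows. At ground types $\sim$ is equality. At function types, $h\sim v$ means that $x\sim y$ implies $hx\sim vy$.

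**Theorem 8.** *For every frame $H$ and type $A$:*

1. *There is an additive map $h\mapsto h^\sharp$ from $H_A$ to $P_A$ with $\|h^\sharp\|\le\|h\|$ and $h\sim h^\sharp$.*
2. *Each $v\in P_A$ is related to at most one $h\in H_A$.*
3. *For every finite $S\subseteq P_A$ and $\varepsilon>0$ there is a map $r:S\to H_A$ such that $\|r(v)\|\le\|v\|+\varepsilon$, that $r(v+w)=r(v)+r(w)$ whenever $v,w,v+w\in S$, and that $r(v)=h$ whenever $h\sim v$.*

The first and third items support each other in the induction. Lifting arguments lets us restrict a functional to the frame. Moving finitely many arguments into the frame lets us lift a functional, by taking a limit.

**Proposition 9.** *For every frame $H$ and program $e$, we have $e^H\sim[\![e]\!]$.*

**Theorem 10.** *For the language of §III, with types of unrestricted order, the sets*
$$\{(e,e'):[\![e]\!]=[\![e']\!]\}\qquad\text{and}\qquad\{e:e\text{ is σ-order continuous}\}$$
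*are $\Pi^1_1$-complete.*

Since $\Pi^1_1$ statements are absolute for transitive models of ZFC, forcing cannot change which of these programs are equal, although it can change the spaces that they denote.

**Remark 11.** Theorem 10 covers the types of §III only. Our lifting uses compactness of the positive balls of $\ell_1$ under coordinatewise convergence. We have no substitute for this when a function returns a tensor product of function spaces. We make no claim of an upper bound for the full grammar of [2], or for the exponential of [3].

### D. Comparison with Scott's model

In Scott's model of PCF every program is continuous. A denotation is determined by a recursively enumerable set of finite approximants, so equality is $\Pi^0_2$. The model makes unobservable distinctions, but one computable primitive makes them observable [4].

In $\mathbf{RoBan}$ the finite submatrices of a discrete program play the part of finite approximants. They always determine its observable behaviour, and up to order two they determine its denotation. At order three they no longer do, and by Corollary 5 there is no computable counterpart of parallel-or. In [2, §IV-C], determination by point masses fails because of conditioning. Theorem 4 shows that higher types alone also make it fail.

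## Appendix

### A. Finite approximation

Let $|A|_n$ be the finite set of points of $|A|$ in which every integer is at most $n$. Put $\pi_nv=\sum_{a\in|A|_n}v_a\delta_a$. Multilinearity gives
$$(\pi_nv)(y)=\pi_n\big(v(\pi_ny)\big).\tag{2}$$

Define a relation $(v_n)\nearrow v$ between sequences in $P_A$ and elements of $P_A$. At base types it means that $v_n$ increases and converges to $v$ in norm. At function types it means that $(y_n)\nearrow y$ implies $(v_ny_n)\nearrow vy$. We write $(v)$ for a constant sequence.

**Lemma 12.**

1. *If $A$ has order at most one, then $(v)\nearrow v$ for all $v\in P_A$.*
2. *$([\![e]\!])\nearrow[\![e]\!]$ for every program or extended context $e$.*
3. *At the types of §III, $(v_n)\nearrow v$ implies $(\pi_nv_n)\nearrow v$.*

*Proof.* Item 1 holds because a positive multilinear map is jointly continuous, and monotone on positive arguments.

For item 2, the relation is preserved by application. It holds for the combinators by their defining equations, and for the extra constants of extended contexts by item 1. Consider a built-in $c$ and sequences $(y_{j,n})\nearrow y_j$ of order at most one. Applying these to constant sequences of ground point masses shows that each entry of $y_{j,n}$ increases to the corresponding entry of $y_j$. By monotone convergence in (1), $[\![c]\!](\vec y_n)$ increases to $[\![c]\!](\vec y)$ coordinatewise, hence in $\ell_1$.

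Item 3 is clear at ground types, and follows at function types by induction from (2). ∎

### B. Proofs

*Proof of Proposition 1.* Item 1 follows from §II-A by induction on $k$. For item 2, a decreasing sequence in $P_G$ converges in norm. The pointwise limit of a decreasing sequence in $P_A$ is additive in each argument, so it belongs to $P_A$. Any lower bound of the sequence lies below this limit on positive arguments. ∎

*Proof of Theorem 2.* By simultaneous induction on $A$, both $\delta_a$ and the functional $v\mapsto v_a$ are denoted by programs computable from $a$. Their definitions use only values, tests and sequencing. So 1 implies 2. Clearly 3 implies 1.

If 2 holds, then $\pi_n[\![e]\!]=\pi_n[\![e']\!]$ for all $n$. By Lemma 12, $[\![C]\!](\pi_n[\![e]\!])$ converges to $[\![Ce]\!]$, and likewise for $e'$. This gives 3.

For the complexity, each entry $[\![e]\!]_a$ is the value of a program of type $\mathtt{unit}$. Put this program in combinator form and replace every constant $c$ by $\pi_n[\![c]\!]$. By Lemma 12 the resulting numbers increase to $[\![e]\!]_a$.

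An induction on types shows that $(\delta_a)_{a'}$ is $1$ if $a=a'$ and $0$ otherwise. So applying one point mass to another gives a computable point mass or zero, and the entries of the combinators are computable and lie in $\{0,1\}$. The $n$-th approximation is therefore a computable polynomial, with natural coefficients, in finitely many entries of built-ins.

Hence $[\![e]\!]_a$ is lower semicomputable, uniformly in $e$ and $a$. Condition 2 says that $q<[\![e]\!]_a\Leftrightarrow q<[\![e']\!]_a$ for all $a$ and all rationals $q$, which is $\Pi^0_2$. ∎

*Proof of Theorem 3.* All arguments have order at most one. So Lemma 12 gives $(\pi_n[\![e]\!])(\vec y)\to[\![e]\!](\vec y)$ for every positive $\vec y$. The entries therefore determine $[\![e]\!]$, and Theorem 2 gives the first claim.

Let $y_n\downarrow0$ in $P_{A_1}$ and put $z_n=y_0-y_n$. We check that $(z_n)\nearrow y_0$. Let $\vec x_n$ be tuples of ground arguments increasing to $\vec x$. The sequence $z_n(\vec x_n)$ is increasing and bounded above by $y_0(\vec x)$. For each $m$, its limit is at least $\lim_nz_n(\vec x_m)=y_0(\vec x_m)$, by Proposition 1. So its limit is $y_0(\vec x)$.

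By Lemma 12, $[\![e]\!](z_n,\vec w)\to[\![e]\!](y_0,\vec w)$ for all positive $\vec w$. Thus $[\![e]\!](y_n,\vec w)\to0$, and $[\![e]\!]y_n\downarrow0$ by Proposition 1. ∎

*Proof of Theorem 4.* Write $T=T^i$ and $T_s=\{t\in T:s\sqsubseteq t\}$. Take positive $k\in\ell_\infty$ and positive $\varphi,\psi\in\ell_\infty^*$. Put
$$\tilde k(s)=k(s+1)-k(0),\qquad p_s=\varphi(1_{\{s\}}),\qquad\gamma(s)=\psi(1_{T_s}).$$
Then $\sum_sp_s\le\|\varphi\|$, and
$$k(\mathtt{node}(i,s,t))=k(0)+\tilde k(s)1_{T_s}(t).$$
Applying $\psi$ in $t$ and then $\varphi$ in $s$ gives
$$[\![L_i]\!](k,\varphi,\psi)=k(0)\varphi(1)\psi(1)+\varphi(\tilde k\gamma).\tag{3}$$

For the other order, a fixed $t$ has finitely many prefixes. Applying $\varphi$ in $s$ therefore gives $k(0)\varphi(1)+\sum_sp_s\tilde k(s)1_{T_s}(t)$. This series converges uniformly in $t$, so $\psi$ can be applied term by term:
$$[\![R_i]\!](k,\varphi,\psi)=k(0)\varphi(1)\psi(1)+\sum_sp_s\tilde k(s)\gamma(s).\tag{4}$$

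The point masses of type $D$ are the evaluations at integers. For such $\varphi$, (3) and (4) agree. So the programs have the same entries, and $L_i\approx R_i$ by Theorem 2. If $k_n\downarrow0$, then (4) tends to $0$ by dominated convergence. So $R_i$ is σ-order continuous.

*Suppose that $T$ has no infinite branch.* Fix $\varepsilon>0$. The set $\{s:\gamma(s)\ge\varepsilon\}$ is contained in $T$ and closed under prefixes. The sets $T_s$ for sequences $s$ of a given length are disjoint, so this set has at most $\|\psi\|/\varepsilon$ elements of each length. By König's lemma it is finite.

Thus $\tilde k\gamma$ is the uniform limit of its finite truncations, and $\varphi(\tilde k\gamma)=\sum_sp_s\tilde k(s)\gamma(s)$. Hence $[\![L_i]\!]=[\![R_i]\!]$, and items 2, 3 and 4 hold.

*Suppose that $T$ has an infinite branch.* Let $B$ be its set of nodes, and let $\varphi=\psi$ be the limit along a non-principal ultrafilter containing $B$. Then $p_s=0$ for all $s$. Also $\gamma(s)=1$ for $s\in B$, since $T_s$ contains all but finitely many elements of $B$.

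Let $k_n$ be the indicator of $\{m:m>n\}$. By (3) and (4),
$$[\![L_i]\!](k_n,\varphi,\psi)=1,\qquad[\![R_i]\!](k_n,\varphi,\psi)=0\qquad\text{for all }n.$$
All three arguments have norm $1$, and $k_n\downarrow0$. So items 2, 3 and 4 fail. ∎

*Proof of Corollary 5.* In each case the set of indices $i$ accepted by the equivalence, the proof system or the condition is $\Sigma^1_1$. Since $\mathrm{WF}$ is not $\Sigma^1_1$, it differs from every such set at infinitely many indices. Now apply Theorem 4. In item 2, soundness makes the accepted set a subset of $\mathrm{WF}$. ∎

*Proof of Proposition 6.* Identify each $H_A$ with a set of integers. The code records these sets, the operations, the constants, the norms, and the coordinates of the ground elements. Conditions (H1)–(H3) involve only quantifiers over integers, sums of non-negative series, and the lower semicomputable numbers $[\![c]\!]_a$. They are therefore arithmetical. So is solvability of a system in $H_A$.

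It remains to treat solvability in $E_A$. Introduce a real variable $u_l(\vec x)(b)$ for each unknown $u_l$, each $\vec x\in\prod_jH_{A_j}$ and each $b\in|G|$. The *constraints* of the system are:

- $u_l(\vec x)(b)\ge0$, and $\sum_{b\in F}u_l(\vec x)(b)\le q_l\prod_j\|x_j\|$ for each finite $F\subseteq|G|$;
- each instance of additivity of $u_l$ in one argument, at each coordinate $b$;
- each equation of the system, at each $\vec x$ and $b$.

Their common solutions are exactly the solutions in $E_A$. Each constraint is a closed linear condition on finitely many variables, and the first group confines each variable to a compact interval. By Tychonoff's theorem,
$$\text{the system is solvable}\iff\text{every finite set of its constraints is solvable.}\tag{5}$$

A finite set of constraints has integer coefficients, and its constant terms are reals computable from the code. Fourier–Motzkin elimination effectively reduces its solvability to finitely many linear inequalities between these reals. The right side of (5) is therefore arithmetical, and so is (H4). ∎

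*Proof of Proposition 7.* The proof of (5) does not use countability. By Proposition 1, it also applies to solvability in $P_A$, with constraints indexed by arguments from the full cones $P_{A_j}$.

Start with the given set, the denotations of the constants, and the ground point masses. Repeat the following steps $\omega$ times.

1. Add all sums and applications of elements already present.
2. For each $h$ present and each non-negative rational $q<\|h\|$, add positive arguments $\vec y$ with $\|h(\vec y)\|>q\prod_j\|y_j\|$.
3. For each two distinct elements of the same type, add positive arguments on which they differ.
4. For each system whose parameters are present, add a solution in $P_A$ if there is one. Otherwise choose, by (5), an unsolvable finite set of its constraints, and add all the arguments that occur in this set.

The union $H$ is countable. It satisfies (H1) and (H3), and steps 2 and 3 give (H2).

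Suppose that a system over $H_A$ has a solution in $E_A$. This solution satisfies every constraint whose arguments lie in $H$. So the second case of step 4 did not occur for this system, and a solution was added to $H_A$. This proves (H4). ∎

*Proof of Theorem 8.* We prove the three items together by induction on $A$, assuming them for $A_1,\dots,A_k$. Unfolding the definition of $\sim$ gives
$$h\sim v\iff\bar h(\vec x)=v(\vec y)\text{ whenever }x_j\sim y_j\text{ for all }j.\tag{6}$$

*Items 2 and 3.* For $v\in P_A$ define
$$v^\flat(x_1,\dots,x_k)=v(x_1^\sharp,\dots,x_k^\sharp).$$
By item 1 for the $A_j$, we have $v^\flat\in E_A$ and $\|v^\flat\|\le\|v\|$. The map $v\mapsto v^\flat$ is additive. If $h\sim v$, then $v^\flat=\bar h$ by (6), because $x_j\sim x_j^\sharp$. Since $h\mapsto\bar h$ is injective, item 2 follows.

Given $S$ and $\varepsilon$, choose rationals $q_v\in[\|v\|,\|v\|+\varepsilon]$. Form the system with unknowns $u_v$, for $v\in S$, and conditions
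$$\|u_v\|\le q_v,\qquad u_v+u_w=u_{v+w}\ \ (v,w,v+w\in S),\qquad u_v=h\ \ (h\sim v).$$
It is finite by item 2, and $u_v=v^\flat$ solves it in $E_A$. By (H4) it has a solution in $H_A$. This solution is the required map $r$.

*Item 1.* If $k=0$, put $h^\sharp=h$. Otherwise let $J$ be the set of tuples $\alpha=(S_1,\dots,S_k,\varepsilon)$, with $S_j\subseteq P_{A_j}$ finite and $0<\varepsilon\le1$. It is directed by enlarging the sets and decreasing $\varepsilon$. Choose an ultrafilter $\mathcal U$ on $J$ containing all final segments. For each $\alpha$, choose maps $r_j^\alpha:S_j\to H_{A_j}$ by item 3 for $A_j$. These choices do not depend on $h$.

For $h\in H_A$, positive $\vec y$ and $b\in|G|$, put
$$h^\sharp(\vec y)(b)=\lim_{\alpha\to\mathcal U}\ \bar h(r_1^\alpha y_1,\dots,r_k^\alpha y_k)(b).$$
The expression under the limit is defined for all sufficiently large $\alpha$. It is non-negative, and its sum over any finite set of coordinates $b$ is at most $\|h\|\prod_j(\|y_j\|+\varepsilon)$. So the limit exists, $h^\sharp(\vec y)\in P_G$, and
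$$\|h^\sharp(\vec y)\|\le\|h\|\prod_j\|y_j\|.$$

For $y,y'\in P_{A_j}$, we have $r_j^\alpha(y+y')=r_j^\alpha y+r_j^\alpha y'$ for all large $\alpha$. Hence $h^\sharp$ is additive in each argument. By Proposition 1, $h^\sharp\in P_A$ and $\|h^\sharp\|\le\|h\|$. Additivity in $h$ follows from (H2).

Finally, if $x_j\sim y_j$ for all $j$, then $r_j^\alpha y_j=x_j$ for all large $\alpha$. So $h^\sharp(\vec y)=\bar h(\vec x)$, and $h\sim h^\sharp$ by (6). ∎

*Proof of Proposition 9.* Application preserves $\sim$, so it suffices to treat constants. The combinators satisfy the same equations on both sides. For example, if $f\sim f'$, $g\sim g'$ and $x\sim x'$, then
$$\mathsf B^Hfgx=f(gx)\sim f'(g'x')=[\![\mathsf B]\!]f'g'x'.$$
Related elements of order at most one have the same entries, since each ground point mass is related to itself. So for a built-in $c$, (H3) and (1) show that $c^H$ and $[\![c]\!]$ agree on related arguments. ∎

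*Proof of Theorem 10.* Hardness is Theorem 4. We show that both complements are $\Sigma^1_1$.

*Equality.* For programs $e,e'$ of the same type, we claim that
$$[\![e]\!]\ne[\![e']\!]\iff e^H\ne e'^H\text{ in some frame }H.$$
For the forward direction take a frame from Proposition 7, in which $e^H=[\![e]\!]$ and $e'^H=[\![e']\!]$. Conversely, suppose that $[\![e]\!]=[\![e']\!]$. In any frame, both $e^H$ and $e'^H$ are related to this element by Proposition 9. They are then equal by Theorem 8(2). The right side of the claim is $\Sigma^1_1$ by Proposition 6.

*Continuity.* We claim that $e:A\to B$ fails to be σ-order continuous exactly when there exist a frame $H$, sequences $h_n,d_n\in H_A$, a tuple $\vec x$ in $H$ of arguments for $B$, a coordinate $b$ and a rational $\varepsilon>0$ such that:

- $h_n=h_{n+1}+d_n$ for all $n$;
- $\|\bar h_n(\vec z)\|\to0$ for every tuple $\vec z$ in $H$ of arguments for $A$;
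- $(e^Hh_n\vec x)(b)\ge\varepsilon$ for all $n$.

This condition is $\Sigma^1_1$ by Proposition 6.

Suppose that $y_n\downarrow0$ but $[\![e]\!]y_n$ does not have infimum $0$. By Proposition 1 there are positive $\vec x$, a coordinate $b$ and a rational $\varepsilon>0$ with $[\![e]\!](y_n,\vec x)(b)\ge\varepsilon$ for all $n$. Apply Proposition 7 to $\vec x$, $h_n=y_n$ and $d_n=y_n-y_{n+1}$.

Conversely, suppose that the three conditions hold in some frame. By additivity of the lifting, $h_n^\sharp$ is a decreasing sequence in $P_A$. Let $w$ be its pointwise limit and put $y_n=h_n^\sharp-w$. Then $y_n\downarrow0$.

If $z_j\sim z'_j$ for all $j$, then
$$w(\vec z\,')=\lim_nh_n^\sharp(\vec z\,')=\lim_n\bar h_n(\vec z)=0.$$
So $h_n\sim y_n$ by (6). Proposition 9 now gives
$$[\![e]\!](y_n,\vec x^{\,\sharp})(b)=(e^Hh_n\vec x)(b)\ge\varepsilon\qquad\text{for all }n.$$
Hence $e$ is not σ-order continuous. ∎
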